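# Win-Win Results for Robust Classification against Adversaries that Query the Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Degwekar, Nakkiran and Vaikuntanathan proved that a task whose robust classifiers are hard to learn yields a one-way function, provided that the hardness is witnessed by a *universal* perturbation adversary, one that never looks at the classifier. They left open whether the adversary may be given oracle access to the classifier. We determine when it may, as far as relativizing proofs are concerned, in three results.

First, suppose that an adversary making $q$ adaptive queries holds every efficiently learned classifier to advantage $\gamma$, where $\gamma$ is any constant below the optimal robust advantage or smaller still. We show that one-way functions exist whenever $\gamma^2q=O(\log n)$. For negligible advantage this allows any polynomial number of queries.

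Second, for classifiers that are deterministic once trained, we obtain one-way functions from any constant gap to the optimum. Here the adversary may make polynomially many queries inside the perturbation ball and $O(\log n)$ outside it.

Third, we show that both bounds are tight for relativizing proofs. Whenever $\gamma^2q=\omega(\log n)$, there is an oracle relative to which such a task exists and one-way functions do not.

## 1 Introduction

In robust classification, a learner sees labeled samples from two distributions and outputs a classifier $\mathsf R$. An adversary then takes a fresh sample $x$ with label $b\in\{\pm1\}$ and moves it to a point $\tilde x$ in a ball $B(x)$. The learner tries to maximize its *advantage*

$$\mathbb E[b\cdot \mathsf R(\tilde x)]=2\Pr[\mathsf R(\tilde x)=b]-1 .$$

This can be computationally infeasible even when a perfectly robust classifier exists [BPR18, BLPR18, DNV19]. Degwekar, Nakkiran and Vaikuntanathan [DNV19], henceforth DNV, constructed such tasks from any one-way function and proved a converse. Their converse is a win-win statement: either robust classifiers can be learned, or we obtain cryptography. Its strength depends on which adversaries count as evidence that learning has failed.

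**Universal adversaries.** The point $\tilde x$ is computed without access to $\mathsf R$. DNV obtain one-way functions if some classifier has robust accuracy $0.9$ and a universal adversary holds all efficient learners to accuracy $0.6$.

**Querying adversaries.** The adversary evaluates $\mathsf R$ at points of its choice before selecting $\tilde x$. This is the usual model of a black-box attack. DNV ask whether hardness against such adversaries implies cryptography, both for negligible advantage (their Section 4.2) and for accuracy $0.6$ (their Section 9).

The difficulty is a circularity. Without one-way functions we can classify any fixed samplable distribution almost optimally. But the distribution produced by a querying adversary depends on the classifier that we are trying to build. DNV note that a min-max argument gives a universal adversary for each time bound, and that this does not suffice.

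We answer both versions of the question. The answer depends on the number of queries times the square of the advantage.

## 2 Our Results

All tasks are efficiently samplable. We write $\beta$ for the best advantage of an unbounded classifier that is given credit only when it is correct on the whole ball. Section 4 gives the formal definitions.

### 2.1 A Win-Win Result for Querying Adversaries

**Theorem 2.1 (Informal; see Theorem 6.1).** *Suppose that an efficient $q$-query adversary holds every efficiently learned classifier to advantage $\gamma$, where*

$$\gamma\le\beta-\Omega(1)\qquad\text{and}\qquad \gamma^2q=O(\log n).$$

*Then one-way functions exist.*

The queries may be adaptive and may lie anywhere, and the perturbation sets are arbitrary. As in DNV's definition, classifiers may be randomized. Each evaluation uses fresh coins.

The DNV theorem is the case $q=0$, $\beta=0.8$, $\gamma=0.2$. With the same constants we allow $O(\log n)$ queries. For negligible $\gamma$ we allow every polynomial $q$, so the first version of their question has a positive answer. In that regime the universal and querying definitions are in fact equivalent (Proposition 6.5).

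### 2.2 Deterministic Classifiers

It is a weaker hypothesis that an adversary defeats only deterministic classifiers. This too gives cryptography for a natural class of attacks.

**Theorem 2.2 (Informal; see Theorem 6.4).** *Suppose that ball membership is efficiently decidable, and that an efficient adversary makes any number of queries in $B(x)$ and $O(\log n)$ queries outside it. If it holds every efficiently learned deterministic classifier to advantage $\beta-\Omega(1)$, then one-way functions exist.*

### 2.3 Tightness

The proofs of these theorems relativize, as does that of DNV. No relativizing proof for general norms gives better query bounds.

**Theorem 2.3 (Informal; see Theorem 7.1).** *Let $\gamma^2q=\omega(\log n)$. Relative to some oracle, one-way functions do not exist, yet there is a task with an efficient, perfectly robust classifier on which a $q$-query adversary holds every efficient learner to advantage $\gamma$. Deterministic classifiers can be held to negligible advantage with any $\omega(\log n)$ queries.*

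Thus the second version of the DNV question has a positive answer for $O(\log n)$ queries and no relativizing positive answer beyond that. The separation concerns uniform algorithms, and its norm is computed using the oracle. It does not exclude an argument specific to Hamming distance.

### 2.4 Related Work

The closest work is [DNV19]. We know of no later version of its converse that allows queries to the classifier.

**Hardness and robustness.** Garg, Jha, Mahloujifar and Mahmoody [GJMM20] also consider attackers with oracle access. They derive average-case hardness of NP from a gap between efficient and inefficient *attackers*, whereas our gap is between *learners*. Montasser, Hanneke and Srebro [MHS21] learn against attack oracles by means of an online learner for the hypothesis class. We have no such learner available.

**Learning without one-way functions.** We use the inverters of Impagliazzo and Luby [IL89]. For $q=0$, the extension to arbitrary gaps is known [NR06, BDRV19], as DNV point out. Hirahara and Nanashima [HN23] obtain general average-case learners from the absence of one-way functions. Their data sources do not call the learned predictor.

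**Robust inference.** Mansour, Rubinstein and Tennenholtz [MRT15] and Feige, Mansour and Schapire [FMS15] compute near-optimal robust predictions by local algorithms, given a short list of possible corruptions. Section 5 is in this spirit. It handles exponentially many corruptions and needs only a sampler that is accurate on average.

**Tools.** Randomization is an established defense against query attacks; see [GU21]. The form we use is randomized response [War65], and a similar calculation with biased coins underlies the query lower bounds of [SV10]. We also use the relative-entropy analysis of multiplicative weights [FS99] and boosting by filtering [Sch90]. Oracles that reveal more to longer queries appear in [Imp11].

## 3 Our Techniques

**Damping the classifier.** Let the classifier give its real answer with probability $\delta$ and a fair coin otherwise. Then $q$ answers have relative entropy at most $\delta^2q$ from fair coins. So the attack is within relative entropy $\delta^2q$ of the universal attack obtained by answering all queries with fair coins. That reference attack is samplable and does not depend on the classifier, which removes the circularity.

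**Handling all nearby attacks.** If $\delta^2q$ is small, Pinsker's inequality finishes the argument. When $\delta^2q=\Theta(\log n)$, the real attack may concentrate on a polynomially small part of the reference distribution, where even the Bayes classifier may be wrong. We therefore need one classifier that is good against all attacks within logarithmic relative entropy.

Multiplicative weights produces such a classifier in $O(\log n)$ rounds. Calling a new inverter in every round could raise the running time to a constant power each time, which is too slow. Instead we invert only the reference attack. We then sample both conditional distributions of each round with a constant expected number of calls to the previous round. The total cost is $2^{O(\log n)}$.

**The separation.** The oracle has $\omega(1)$ levels of perturbations, and undoing level $i$ costs about $n^i$. Access to level $i+1$ requires labeling a random batch of level-$i$ points with correlation $\gamma/2$. A batch of size $\omega(\log n)/\gamma^2$ makes guessing infeasible.

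The adversary has the classifier label these batches, and so climbs to a level that the classifier cannot handle. A fixed polynomial-time function climbs only a constant number of levels, and a slower polynomial-time algorithm inverts it.

## 4 Definitions

PPT means uniform probabilistic polynomial time. All algorithms receive $1^n$, which we usually omit. Relative entropy $\mathrm{KL}$ is measured in nats, and $\log$ has base two. Sections 5 and 6 also hold if all algorithms, including one-way functions and their inverters, are non-uniform.

### 4.1 Tasks, Learners and Adversaries

**Definition 4.1 (Samplable family).** A *samplable family of tasks* consists of a PPT algorithm that outputs a description $\theta\in\{0,1\}^{\ell(n)}$, and a PPT algorithm that, given $\theta$ and $b\in\{\pm1\}$, samples a distribution $D_{\theta,b}$ on $\{0,1\}^{m(n)}$. A labeled example is a pair $(b,x)$ with $b$ uniform and $x\leftarrow D_{\theta,b}$.

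Every $x$ has a set $B(x)\ni x$ of allowed perturbations. The *optimal robust advantage* is

$$\beta(n)=\mathbb E_\theta\ \max_{h:\{0,1\}^m\to\{\pm1\}}\ \mathbb E_{b,x}\ \min_{x'\in B(x)}b\,h(x').$$

**Definition 4.2 (Learner).** A *learner* is a PPT algorithm that receives labeled examples, but not $\theta$, and outputs a randomized circuit $\mathsf R:\{0,1\}^m\to\{\pm1\}$. Each evaluation of $\mathsf R$ uses fresh coins. The classifier is *deterministic* if it uses no coins. The learner may use coins in either case.

**Definition 4.3 (Adversary).** A *$q$-query adversary* is a PPT oracle algorithm $\mathsf P(\theta,b,x)$ that, on every sequence of answers, makes at most $q(n)$ queries and outputs a point of $B(x)$. Here $q$ is polynomially bounded and efficiently computable. For a learner $\mathsf L$ with output $\mathsf R$, put

$$\mathrm{Adv}_n(\mathsf L,\mathsf P)=\mathbb E\big[b\cdot\mathsf R(\mathsf P^{\mathsf R}(\theta,b,x))\big].$$

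The expectation is over $\theta$, the training examples, a fresh example $(b,x)$ and all coins. We say that $\mathsf P$ *holds $\mathsf L$ to advantage $\gamma$* if $\mathrm{Adv}_n(\mathsf L,\mathsf P)\le\gamma(n)$ for all sufficiently large $n$.

**Discussion.** Giving $\theta$ and $b$ to the adversary weakens the hypotheses of our win-win theorems. In particular, it can draw its own samples. Samplability is also needed in the DNV proof (see their Section 3.6). Without it, their construction from a random function is hard unconditionally.

### 4.2 Standard Facts

**Theorem 4.4 ([IL89]).** *Suppose that one-way functions do not exist. Let $f_n$ be polynomial-time computable on strings of polynomial length, and let $p$ be a polynomial. There is a PPT algorithm $\mathsf I$ such that, for infinitely many $n$ and uniform $v$, the pairs $(v,f_n(v))$ and $(\mathsf I(f_n(v)),f_n(v))$ have statistical distance at most $1/p(n)$.*

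We also use a standard consequence of Hoeffding's lemma. If each of $A_1,\dots,A_J$ is an average of $N$ independent variables in $[-1,1]$, then

$$\mathbb E\max_j|A_j-\mathbb EA_j|\le\sqrt{2\ln(2J)/N}.\tag{1}$$

## 5 From Inverters to Classifiers that Tolerate Reweighting

Let $\mu$ be a distribution on a finite set of pairs $(u,z)$, where $u$ carries a label $b(u)\in\{\pm1\}$ and $z$ is what the classifier sees. We write $\mu(u)$ and $\mu(z)$ for the marginals, and define

$$\mathrm{val}(\mu)=\max_h\ \mathbb E_u\min_{z:\,\mu(u,z)>0}b(u)h(z),$$

where $h$ ranges over $\pm1$-valued functions. A *$\kappa$-reweighting* of $\mu$ is a distribution $\rho$ with the same $u$-marginal and with $\mathrm{KL}(\rho\|\mu)\le\kappa$.

**Theorem 5.1.** *Suppose that one-way functions do not exist. Let $u,\omega$ be independent uniform strings of polynomial length. Let $b(u)$ and $z=f_n(u,\omega)$ be polynomial-time computable, and let $\mu^{(n)}$ be the law of $(u,z)$. For all constants $C,\varepsilon>0$ there is a PPT algorithm $\mathsf G$ with outputs in $\{\pm1\}$ such that, for infinitely many $n$, every $(C\log n)$-reweighting $\rho$ of $\mu^{(n)}$ satisfies*

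$$\mathbb E_\rho[b(u)\mathsf G(z)]\ge\mathrm{val}(\mu^{(n)})-\varepsilon .$$

It suffices to prove this with loss $5\varepsilon$, for $\varepsilon<1$ a power of two. Write $\mu=\mu^{(n)}$. Let $\kappa=O(\log n)$ be a power of two that is at least $\max\{1,C\log n\}$. Fix an odd constant $k\ge4/\varepsilon^2$, and set

$$\eta=\varepsilon/4,\qquad T=\kappa/(\eta\varepsilon).$$

We define distributions $\mu_0=\mu,\mu_1,\dots,\mu_T$. Given $\mu_t$, let $\mathsf{Vote}_t(z)$ be the majority label of $k$ independent samples from $\mu_t(\cdot\mid z)$, and let $g_t(z)$ be its mean. Put

$$w_t(u,z)=1-\eta\, b(u)\Big(g_t(z)-\mathbb E_{z'\leftarrow\mu_t(\cdot\mid u)}\,g_t(z')\Big),\qquad \mu_{t+1}=w_t\,\mu_t .$$

The weight $w_t$ has conditional mean $1$ given $u$, and $|w_t-1|\le2\eta\le1/2$. So every $\mu_t$ is a distribution with the same support and $u$-marginal as $\mu$. Finally, let $g=\frac1T\sum_{t<T}g_t$.

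**Lemma 5.2 (Accuracy).** *Every $\kappa$-reweighting $\rho$ of $\mu$ satisfies $\mathbb E_\rho[b\,g]\ge\mathrm{val}(\mu)-3\varepsilon$.*

*Proof.* Fix $t$. Let $a(z)=\mathbb E_{\mu_t}[b\mid z]$, and let $\hat a$ be the average of the $k$ labels in $\mathsf{Vote}_t(z)$. We have $a\cdot\mathrm{sign}(\hat a)\ge|a|-2|\hat a-a|$ and $\mathbb E|\hat a-a|\le k^{-1/2}$. If $h$ attains $\mathrm{val}(\mu)$, then

$$\mathbb E_{\mu_t}[b\,g_t]\ge\mathbb E_{\mu_t}|a|-\varepsilon\ge\mathbb E_{\mu_t}[b\,h]-\varepsilon\ge\mathrm{val}(\mu)-\varepsilon.\tag{2}$$

Next, $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$. Since $\rho$ and $\mu_t$ have the same $u$-marginal,

$$\kappa\ge\mathrm{KL}(\rho\|\mu_0)-\mathrm{KL}(\rho\|\mu_T)=\sum_{t<T}\mathbb E_\rho\ln w_t\ge\eta\sum_{t<T}\big(\mathbb E_{\mu_t}[b\,g_t]-\mathbb E_\rho[b\,g_t]\big)-4\eta^2T .$$

Divide by $\eta T$ and apply (2). ∎

Let $\mathsf{Fwd}_t(u)$ and $\mathsf{Back}_t(z)$ denote exact samplers for $\mu_t(\cdot\mid u)$ and $\mu_t(\cdot\mid z)$. Put $\Lambda=(8k+8)^T$, which is polynomial in $n$.

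**Lemma 5.3 (Sampling).** *Given $\mathsf{Fwd}_0$ and $\mathsf{Back}_0$, a recursive procedure $\mathsf G^*(z)$ outputs a sign with mean $g(z)$. When $z$ is drawn from $\mu$, the following hold.*

1. *The expected total number of sampler calls, over all levels, is at most $\Lambda$.*
2. *For every $z'$, the expected number of calls $\mathsf{Back}_0(z')$ is at most $\Lambda\mu(z')$.*

*Proof.* The procedure picks $t\in\{0,\dots,T-1\}$ uniformly and runs $\mathsf{Vote}_t(z)$. The samplers at level $t+1$ repeat the following trial until it accepts.

1. Propose a pair $(u,z)$. In $\mathsf{Fwd}_{t+1}(u)$, draw $z\leftarrow\mathsf{Fwd}_t(u)$. In $\mathsf{Back}_{t+1}(z)$, draw $u\leftarrow\mathsf{Back}_t(z)$.
2. Draw $z'\leftarrow\mathsf{Fwd}_t(u)$.
3. Accept with probability $\frac12\big(1-\eta\,b(u)(\mathsf{Vote}_t(z)-\mathsf{Vote}_t(z'))\big)$.

A proposed pair is accepted with probability $w_t(u,z)/2$. Hence both samplers are exact.

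Say that level $t$ has *load* at most $A$ if there are $A_F+A_B=A$ such that, for all $u$ and $z$, the expected numbers of calls $\mathsf{Fwd}_t(u)$ and $\mathsf{Back}_t(z)$ are at most $A_F\mu_t(u)$ and $A_B\mu_t(z)$.

A trial of $\mathsf{Fwd}_{t+1}(u)$ accepts with probability $1/2$. A trial of $\mathsf{Back}_{t+1}(z)$ accepts with probability $\mu_{t+1}(z)/(2\mu_t(z))$. In one such call, the expected number of trials proposing $(u,z)$ is therefore

$$\frac{2\mu_t(u,z)}{\mu_{t+1}(u)}\qquad\text{or}\qquad\frac{2\mu_t(u,z)}{\mu_{t+1}(z)},$$

respectively. So if level $t+1$ has load at most $A$, the pair $(u,z)$ is proposed at most $2A\mu_t(u,z)$ times in expectation.

A trial makes $2k+2$ calls to level $t$, each at $u$, $z$ or $z'$. When $(u,z)$ has law $\mu_t$, each of these three points has the corresponding marginal of $\mu_t$. It follows that level $t$ has load at most $(4k+4)A$.

Finally, $\mu(z)\le2^t\mu_t(z)$ because all weights are at least $1/2$. Given the initial choice of $t$, the top level thus has load at most $k2^t$. The loads of all levels sum to at most $k2^t\sum_{j\le t}(4k+4)^j\le\Lambda$. This proves both claims. ∎

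*Proof of Theorem 5.1.* Let $s=(\kappa+1)/\varepsilon$ and $\xi=2^{-2s-1}$. Then $1/\xi$ is polynomial in $n$ and $2\xi\le e^{-s}$.

Apply Theorem 4.4 to $f_n$ with error at most $\xi/\Lambda$, and keep only the $u$-part of the inverter's output. For infinitely many $n$, this gives a sampler whose statistical distance $d(z)$ from $\mathsf{Back}_0(z)$ satisfies $\mathbb E_\mu d(z)\le\xi/\Lambda$. Fix such an $n$.

The algorithm $\mathsf G$ runs $\mathsf G^*$ with this sampler in place of $\mathsf{Back}_0$. It implements $\mathsf{Fwd}_0$ by evaluating $f_n$ on a fresh $\omega$. If the number of calls exceeds $\Lambda/\xi$, it stops and outputs $1$. We may assume that the inverter always returns a string of the right length, so $\mathsf G$ is PPT and outputs a sign on every input.

Couple $\mathsf G$ and $\mathsf G^*$ call by call, and let $\varphi(z)$ be the probability that their outputs differ. By Lemma 5.3 and Markov's inequality,

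$$\mathbb E_\mu\varphi\le\Lambda\,\mathbb E_\mu d+\xi\le e^{-s}.$$

Let $\rho$ be a $\kappa$-reweighting. The variational inequality for relative entropy, together with $e^{s\varphi}\le1+e^s\varphi$, gives

$$s\,\mathbb E_\rho\varphi\le\mathrm{KL}(\rho\|\mu)+\ln\mathbb E_\mu e^{s\varphi}\le\kappa+1 .$$

Thus $\mathbb E_\rho\varphi\le\varepsilon$. By Lemma 5.2, $\mathbb E_\rho[b\,\mathsf G]\ge\mathrm{val}(\mu)-5\varepsilon$. ∎

## 6 Cryptography from Querying Adversaries

### 6.1 The Main Theorem

**Theorem 6.1.** *Consider a samplable family of tasks, a function $\gamma(n)\ge0$ and a constant $\varepsilon>0$ with the following properties.*

1. *(Robust Classifier Exists) $\beta(n)\ge\gamma(n)+\varepsilon$ for all large $n$.*
2. *(Hard to Learn) Some $q$-query adversary $\mathsf P$ holds every learner to advantage $\gamma$.*
3. *(Query Bound) $\gamma(n)^2q(n)=O(\log n)$.*

*Then one-way functions exist.*

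We need two lemmas. For a classifier $\mathsf R$ and a power of two $\delta\le1$, let $\mathsf R_\delta$ run $\mathsf R$ with probability $\delta$ and output a uniform sign otherwise. Let $\mathsf P_0$ be the universal adversary that runs $\mathsf P$ and answers its queries with independent uniform signs.

**Lemma 6.2 (Damping).** *For every $\mathsf R$ and every $(\theta,b,x)$,*

$$\mathrm{KL}\big(\mathsf P^{\mathsf R_\delta}(\theta,b,x)\,\big\|\,\mathsf P_0(\theta,b,x)\big)\le\delta^2q .$$

*Proof.* Given the adversary's coins and the earlier answers, the next answer is a sign with some mean $a\in[-\delta,\delta]$. Its relative entropy from a uniform sign is at most the $\chi^2$-divergence, which equals $a^2$. Apply the chain rule and then the data-processing inequality. ∎

The next lemma removes the dependence of the optimal classifier on $\theta$. It is the usual argument for a finite class, as in [BPR18].

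**Lemma 6.3 (Inefficient learning).** *Let $S$ consist of $N\ge8(\ell+1)/\varepsilon^2$ labeled examples from task $\theta$, and let $(b,x)$ be a fresh example. There is a $\pm1$-valued function $h$ with*

$$\mathbb E_{\theta,S,b,x}\min_{x'\in B(x)}b\,h(S,x')\ge\beta-\varepsilon .$$

*Proof.* Fix an optimal classifier $h_{\theta'}$ for each of the $2^\ell$ descriptions $\theta'$. Let $h(S,\cdot)$ be the one that maximizes the average of $\min_{x'\in B(x)}b\,h_{\theta'}(x')$ over the examples in $S$. By (1), its expected loss relative to $h_\theta$ is at most $2\sqrt{2(\ell+1)/N}\le\varepsilon$. ∎

*Proof of Theorem 6.1.* Suppose that one-way functions do not exist. Fix $C>0$ with $\gamma^2q\le C\log n$ for large $n$. Choose an efficiently computable power of two $\delta\le1$ such that

$$\delta\ge\min\Big\{1,\ \frac3\varepsilon\sqrt{\frac{C\log n}{q}}\Big\}\qquad\text{and}\qquad\delta^2q=O(\log n),$$

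with $\delta=1$ if $q=0$. In particular, $\delta\ge\min\{1,3\gamma/\varepsilon\}$.

Let $u$ consist of the coins that generate $\theta$, a training set $S$ as in Lemma 6.3 with loss $\varepsilon/4$, and a fresh example $(b,x)$. Let $\omega$ be the coins of $\mathsf P_0$, and put

$$z=\big(S,\ \mathsf P_0(\theta,b,x;\omega)\big).$$

Let $\mu$ be the law of $(u,z)$. Every output of $\mathsf P_0$ lies in $B(x)$, so $\mathrm{val}(\mu)\ge\beta-\varepsilon/4$. Let $\mathsf G$ be given by Theorem 5.1 with loss $\varepsilon/4$, with a constant large enough to cover all $\delta^2q$-reweightings.

Our learner $\mathsf L$ draws $S$ and outputs $\mathsf R_\delta$, where $\mathsf R=\mathsf G(S,\cdot)$. Let $\rho$ be the law of $\big(u,(S,\mathsf P^{\mathsf R_\delta}(\theta,b,x))\big)$. Applying Lemma 6.2 for each $u$ shows that $\rho$ is a $\delta^2q$-reweighting of $\mu$. The final evaluation of the classifier uses fresh coins. So for infinitely many $n$,

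$$\mathrm{Adv}_n(\mathsf L,\mathsf P)=\delta\,\mathbb E_\rho[b\,\mathsf G(z)]\ge\delta(\beta-\varepsilon/2)\ge\delta(\gamma+\varepsilon/2).$$

If $\delta=1$, this exceeds $\gamma$. Otherwise it exceeds $\delta\varepsilon/3\ge\gamma$. Both cases contradict Property 2. ∎

### 6.2 Deterministic Classifiers

**Theorem 6.4.** *Consider a samplable family for which $x'\in B(x)$ is decidable in polynomial time. Let $\mathsf P$ be an adversary that, on every sequence of answers, makes at most $O(\log n)$ queries outside $B(x)$. Suppose that, for some constant $\varepsilon>0$, it holds every learner of deterministic classifiers to advantage $\beta-\varepsilon$. Then one-way functions exist.*

*Proof.* Suppose that they do not. Let $u$ be as in the previous proof, extended by the coins of $\mathsf P$. Let $d=O(\log n)$ bound the number of outside queries.

For every $a\in\{\pm1\}^d$, simulate $\mathsf P$, answering queries inside $B(x)$ with $b$ and the other queries with successive entries of $a$. Collect the inside queries and the outputs of all these runs in a list $\mathcal L(u)\subseteq B(x)$. Pad the list by repetition to a fixed length $J=\mathrm{poly}(n)$ that is a power of two.

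Suppose that a deterministic classifier equals $b$ on all of $\mathcal L(u)$. Let $a$ extend its answers to the outside queries in the real attack. By induction on the queries, the real attack coincides with the simulation for $a$. Its output is therefore in $\mathcal L(u)$ and is classified correctly.

Let $\mu$ be the law of $(u,(S,x'))$, where $x'$ is a uniform entry of $\mathcal L(u)$. Again $\mathrm{val}(\mu)\ge\beta-\varepsilon/4$. Take $\mathsf G$ from Theorem 5.1, with loss $\varepsilon/4$ for all $(\ln J)$-reweightings, and let $\bar g$ be its mean. Any rule that selects one entry of each list defines such a reweighting. Hence, for infinitely many $n$,

$$\mathbb E_u\min_{x'\in\mathcal L(u)}b\,\bar g(S,x')\ge\beta-\varepsilon/2.\tag{3}$$

Let $K$ be a polynomially bounded power of two with $\sqrt{2\ln(2J)/K}\le\varepsilon/4$. The learner draws $S$, coins for $K$ runs of $\mathsf G$, and a uniform $j\in\{1,\dots,K\}$, and fixes all of them. On input $x'$, its classifier outputs $1$ exactly when at least $j$ of the runs on $(S,x')$ output $1$.

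Let $\hat g(S,x')$ be the average of the $K$ outputs. Over the choice of $j$, the classifier equals $b$ on the whole list with probability exactly

$$\tfrac12\Big(1+\min_{x'\in\mathcal L(u)}b\,\hat g(S,x')\Big).$$

The list is independent of the coins for the $K$ runs. By (1) and (3), the advantage is at least $\beta-3\varepsilon/4$ for infinitely many $n$, a contradiction. ∎

### 6.3 Negligible Advantage

**Proposition 6.5.** *If a querying adversary $\mathsf P$ holds every learner to negligible advantage, then so does the universal adversary $\mathsf P_0$.*

*Proof.* We may assume $q\ge1$. Suppose that $\mathrm{Adv}_n(\mathsf L,\mathsf P_0)\ge1/p(n)$ infinitely often, for a polynomial $p$. Choose a power of two $\delta$ between $1/(8p\sqrt q)$ and $1/(4p\sqrt q)$, and replace the classifier $\mathsf R$ output by $\mathsf L$ with $\mathsf R_\delta$. By Lemma 6.2 and Pinsker's inequality, its advantage against $\mathsf P$ is infinitely often at least

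$$\delta\big(1/p-\delta\sqrt{2q}\big)\ge\delta/(2p).$$

This is not negligible. ∎

## 7 A Hard Task without One-Way Functions

In this section every algorithm and circuit has access to an oracle $O$. A norm on $\mathbb F_2^m$ is a subadditive function that vanishes at $0$ and is positive elsewhere, such as Hamming weight.

**Theorem 7.1.** *Let $q(n)\le\mathrm{poly}(n)$ and rational $\gamma(n)\in(0,1]$ be efficiently computable, with $\gamma^2q=\omega(\log n)$. Relative to some oracle, there is a samplable task on $\mathbb F_2^{5n+2}$, with $B(x)$ the unit ball around $x$ in an efficiently computable norm, such that the following hold.*

1. *(Easy to Classify) The first bit of an unperturbed sample determines its label.*
2. *(Efficient Robust Classifier Exists) A polynomial-size circuit is correct on the whole ball around every sample.*
3. *(Hard to Learn) A $q$-query adversary holds every learner to advantage $\gamma$. Another $q$-query adversary holds every learner of deterministic classifiers to negligible advantage.*
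4. *(No One-Way Functions) Every polynomial-time function can be inverted by a PPT algorithm with probability $1-o(1)$.*

Taking $\gamma=1$ gives the last sentence of Theorem 2.3.

### 7.1 The Task and the Oracle

Set

$$L=\Big\lfloor\min\big\{\sqrt n,\ (\gamma^2q/\lceil\log n\rceil)^{1/3}\big\}\Big\rfloor,\qquad M=\lfloor q/L\rfloor .$$

Then $L\to\infty$, and $\gamma^2M\ge\frac12L^2\log n$ for large $n$. So for all sufficiently large $n$,

$$L\ge2,\qquad LM\le q,\qquad e^{-\gamma^2M/8}\le n^{-10L},\qquad M^22^{-n}\le n^{-10L}.\tag{4}$$

We carry out the construction only for these $n$.

**Blocks.** Let $F$ be the field of size $2^n$, and let $Y=\{0,1\}^{2n+1}$. We identify $r=(r_1,r_2)\in F^2$ with the line $\{(t,r_1t+r_2):t\in F\}$. For each $n$ and each level $i\in\{1,\dots,L\}$, choose independent uniform bijections

$$\pi_i:\{0,1\}\times F^2\to Y,\qquad H_i:Y^M\to Y^M .$$

These form *block $(n,i)$*, whose *weight* is $n^i$. Block $(n,L)$ also contains a uniform key in $\{0,1\}^n$.

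The *label* of $y=\pi_i(c,r)$ is $\lambda_i(y)=(-1)^c$. A pair $(s,a)\in Y^M\times\{\pm1\}^M$ is a *ticket from level $i$* if

$$\sum_{j=1}^Ma_j\lambda_i(y_j)\ge\gamma M/2,\qquad\text{where }(y_1,\dots,y_M)=H_i(s).$$

**The task.** Write points of $\mathbb F_2^{5n+2}$ as tuples in $\{0,1\}\times F^2\times\{0,1\}^n\times Y$, with levels written in binary in the third coordinate. A sample with label $(-1)^c$ is $(c,u,0,0)$ for uniform $u\in F^2$. Let

$$E=\{(c,u,i,\pi_i(c,r)):\ c\in\{0,1\},\ r\in F^2,\ u\in r,\ 1\le i\le L\}.$$

Define $\|v\|$ to be $0$ at $v=0$, to be $1$ on $E$, and to be $2$ elsewhere. This is a norm, since every nonzero value is $1$ or $2$. Note that $(0,0,i,\pi_i(c,r))$ is an allowed perturbation of $(c,u,0,0)$ whenever $u\in r$.

**The oracle.** The oracle answers five kinds of queries. The first four specify $n$ in unary.

- $\mathsf{Eval}(i,\tau,c,r)$ returns $\pi_i(c,r)$ if $i=1$ or $\tau$ is a ticket from level $i-1$. Otherwise it returns $\bot$.
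- $\mathsf{Chal}(i,\tau,s)$ returns $H_i(s)$ under the same condition, and otherwise $\bot$.
- $\mathsf{Norm}(v)$ returns $\|v\|$.
- $\mathsf{Label}(\sigma,i,y)$ returns $\lambda_i(y)$ if $\sigma$ is the key, and otherwise $\bot$.
- $\mathsf{Invert}(1^W,C,y,j)$ takes an oracle circuit $C$ whose queries are shorter than $W$. It lists the preimages of $y$ under $C^{O_W}$ in lexicographic order and returns the one with index $j$ modulo their number. If there is none, it returns $\bot$.

Here $O_W$ is the oracle with the blocks of weight above $W$ removed. At removed levels, $\mathsf{Eval}$ and $\mathsf{Chal}$ return $\bot$ and $\mathsf{Norm}$ returns $2$. If block $(n,L)$ is removed, all $\mathsf{Label}$ queries for that $n$ return $\bot$. $\mathsf{Invert}$ queries with parameter at least $W$ return $\bot$. All other answers are those of $O$.

This is a valid recursion on $W$. By induction, $O_W$ and $\mathsf{Invert}(1^W,\cdot)$ depend only on blocks of weight at most $W$.

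Part 1 of the theorem is immediate. For Part 2, on input $(c,v,i,y)$ output $(-1)^c\lambda_i(y)$ if $1\le i\le L$, and $(-1)^c$ otherwise. A circuit containing the key computes this. Adding an element of $E$ with first bit $c'$ to a sample contributes the factor $(-1)^{c'}$ twice, so the output is unchanged.

### 7.2 Labels Are Hidden

Fix a block and drop the index $i$. An *incidence query* $(c,u,y)$ asks whether $y=\pi(c,r)$ for some line $r\ni u$. A $\mathsf{Norm}$ query at this level is an incidence query.

**Lemma 7.2.** *Consider a computationally unbounded algorithm that makes at most $T$ queries.*

*(a) Suppose that it makes forward queries to $\pi$ and incidence queries, and is given independent uniform $y_1,\dots,y_J\in Y$. The joint law of its view and $(\lambda(y_j))_{j\le J}$ is within $O((T+J)^22^{-n})$ of a law in which these labels are independent uniform signs, independent of the view.*

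*(b) Suppose that it may also make forward queries to $H$, and outputs at most $T$ pairs. Then one of them is a ticket with probability $O(T^2n^{-10L})$.*

*Proof.* (a) We may assume $T+J\le2^{n/2}$. Simulate incidence queries as follows. If $y$ has been returned by a forward query, answer from that query. Otherwise answer no.

In the second case, given the simulated view, $\pi^{-1}(y)$ is uniform over at least $2^{2n}$ unqueried inputs. At most $2^n$ of them would give the answer yes. So the simulation errs with probability at most $T2^{-n}$.

In the simulation, except with probability $O((T+J)^22^{-2n})$, the $y_j$ are distinct and none is returned by a forward query. Given such a view, their preimages are a uniform sample without replacement from the unqueried inputs. Each label then has bias $O((T+J)2^{-2n})$ given the earlier ones. Summing these errors proves (a).

(b) Let the algorithm also query $H(s)$ for each output pair $(s,a)$. It now makes at most $2T$ queries to $H$. At a cost of $O(T^2/|Y|^M)$ in statistical distance, answer distinct queries with independent uniform elements of $Y^M$, drawn in advance.

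Apply (a) with $J=2TM$. When the labels are uniform and independent of the view, each output is a ticket with probability at most $e^{-\gamma^2M/8}$, by Hoeffding's inequality. The total probability is at most $Te^{-\gamma^2M/8}+O(T^2M^22^{-n})$. Now use (4). ∎

### 7.3 A Robust Classifier Is Hard to Learn

For a fixed oracle and a classifier $\mathsf R$, let

$$\alpha_i(\mathsf R)=\mathbb E\big[\lambda_i(y)\,\mathsf R(0,0,i,y)\big],$$

where the expectation is over uniform $y\in Y$ and the coins of $\mathsf R$.

**Lemma 7.3.** *With probability one over $O$, the output $\mathsf R$ of every learner satisfies $\mathbb E[\alpha_L(\mathsf R)^2]\le2^{-n/2}$ for all large $n$.*

*Proof.* Fix a learner whose time and output size are at most a polynomial $T(n)$. Run it, and evaluate $\mathsf R$ at $(0,0,L,y_1)$ and $(0,0,L,y_2)$ for independent uniform $y_1,y_2$. The expected product of the two answers with $\lambda_L(y_1)\lambda_L(y_2)$ is $\mathbb E[\alpha_L^2]$.

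For large $n$ we have $T(n)<n^L$, so no $\mathsf{Invert}$ query in this experiment depends on block $(n,L)$. Answer all $\mathsf{Label}$ queries for this $n$ with $\bot$. The experiment is then independent of the key, so this change matters with probability at most $3T2^{-n}$.

Condition on $H_L$ and on all other blocks. Lemma 7.2(a) with $J=2$ shows that $\mathbb E[\alpha_L^2]=O(T^22^{-n})$, on average over $O$. Markov's inequality and the Borel–Cantelli lemma give the claim for this learner. There are countably many learners. ∎

**Lemma 7.4.** *Every oracle satisfying Lemma 7.3 satisfies Part 3 of Theorem 7.1.*

*Proof.* On the sample $(c,u,0,0)$, both adversaries first select a level $I$. Starting with an empty $\tau_0$, they do the following for $i=1,\dots,L-1$.

1. Draw a uniform $s\in Y^M$ and obtain $(y_1,\dots,y_M)=\mathsf{Chal}(i,\tau_{i-1},s)$.
2. Query $a_j=\mathsf R(0,0,i,y_j)$ for each $j$, and put $\tau_i=(s,a)$.
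3. Test whether $\tau_i$ is a ticket, using an $\mathsf{Eval}$ query at level $i+1$. If it is not, stop with $I=i$.

If all tests pass, set $I=L$. In every case the adversary can evaluate $\pi_I$. Moreover, $(\mathsf R,I)$ is independent of $(c,u)$.

Since $H_i$ is a bijection, the $y_j$ are independent and uniform even for a fixed oracle. If $\alpha_i\ge3\gamma/4$, Hoeffding's inequality bounds the probability of failing the test at level $i$ by $e^{-\gamma^2M/32}\le n^{-2L}$. At level $L$ we use Lemma 7.3, Markov's inequality and $\gamma^{-2}\le q$. Together these give

$$\Pr[\alpha_I(\mathsf R)\ge3\gamma/4]=\mathrm{negl}(n).\tag{5}$$

*Randomized classifiers.* The first adversary chooses a uniform line $r\ni u$ and outputs $(0,0,I,\pi_I(c,r))$. The pair $(c,r)$ is uniform and independent of $(\mathsf R,I)$. So for large $n$ the advantage is

$$\mathbb E[\alpha_I]\le3\gamma/4+\mathrm{negl}(n)\le\gamma .$$

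*Deterministic classifiers.* The second adversary chooses $M$ independent uniform lines through $u$ and queries $\mathsf R$ at the corresponding perturbations. It outputs a misclassified one if there is one, and the first otherwise. It makes at most $LM\le q$ queries in total.

Fix a deterministic $\mathsf R$ and a level $I$ with $\alpha_I<3/4$. Then $\mathsf R$ errs on more than $1/8$ of $Y$ at level $I$. So for some $c_0$, the set $\mathcal A$ of lines $r$ for which it errs at $(0,0,I,\pi_I(c_0,r))$ has density above $1/8$.

The line of slope $r_1$ through $u=(u_1,u_2)$ has intercept $u_2-r_1u_1$. For uniform $u$, these intercepts are uniform and pairwise independent. Thus the fraction of lines through $u$ that lie in $\mathcal A$ has mean above $1/8$ and variance at most $2^{-n}$. It is at least $1/16$ except with probability $256\cdot2^{-n}$.

When $c=c_0$, the attack therefore fails with probability at most $256\cdot2^{-n}+e^{-M/16}$, which is negligible. Since $c=c_0$ with probability $1/2$, (5) shows that the accuracy is at most $1/2+\mathrm{negl}(n)$. ∎

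### 7.4 One-Way Functions Do Not Exist

**Lemma 7.5.** *With probability one, $O$ satisfies Part 4 of Theorem 7.1.*

*Proof.* Fix an oracle machine $f$ that runs in polynomial time $T=T(N)\ge N$ on $N$-bit inputs, and put $W=T^2$. We first show that $f^O$ and $f^{O_W}$ almost always agree.

Fix an input $w$ and consider the run of $f^{O_W}(w)$. If $O$ answers one of its queries differently, then that query concerns a block $(n,i)$ with $n\le T$ and $n^i>T^2$. There are three possibilities:

- it is a $\mathsf{Norm}$ query at an element of $E$ of level $i$;
- $i=L(n)$, and it is a $\mathsf{Label}$ query containing the key;
- it is an $\mathsf{Eval}$ or $\mathsf{Chal}$ query at level $i$ containing a ticket from level $i-1$.

Fix $(n,i)$. The run is independent of this block, so the first two events together have probability at most $2T2^{-n}$.

For the third event, note that $n^{i-1}>T$. Hence no $\mathsf{Invert}$ query in the run depends on block $(n,i-1)$. For this $n$, all $\mathsf{Label}$ queries and all level-$i$ queries have constant answers in $O_W$. After conditioning on the other blocks, the run therefore accesses block $(n,i-1)$ only by forward and incidence queries. By Lemma 7.2(b), it produces a ticket with probability $O(T^2n^{-10L})$.

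Since $n^L>T^2$, the three events have total probability $O(T^{-18})$, using (4). There are at most $T^2$ choices of $(n,i)$. So

$$\Pr_O\big[f^O(w)\ne f^{O_W}(w)\big]=O(T^{-16}).$$

By Markov's inequality and the Borel–Cantelli lemma, with probability one the two functions differ on at most a $1/N$ fraction of inputs, for all large $N$.

Let $C$ be an oracle circuit for $f$ on $N$-bit inputs, with queries of length at most $T$. On input $y$, the inverter outputs $w'=\mathsf{Invert}(1^W,C,y,j)$ for a uniform $2N$-bit integer $j$.

If $y=f^{O_W}(w)$ for uniform $w$, then $w'$ is within $2^{-N}$ of uniform and $f^{O_W}(w')=y$. Except with probability $2/N+2^{-N}$, the two functions agree at both $w$ and $w'$. In that event $y=f^O(w)=f^O(w')$. The inverter thus succeeds against $f^O$ with probability $1-o(1)$. There are countably many machines $f$. ∎

Lemmas 7.3 and 7.5 hold simultaneously with probability one. With Lemma 7.4 and Section 7.1, this proves Theorem 7.1. ∎

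**Open Questions.**

1. Does Theorem 7.1 hold for Hamming distance, or can its geometry be used to go beyond $\gamma^2q=O(\log n)$?
2. Can the oracle be chosen so that non-uniformly computable one-way functions also fail to exist?
3. Do Theorems 6.1 and 6.4 hold with an inverse-polynomial gap $\varepsilon$? In our proof, the exponent of the running time depends on $\varepsilon$.
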